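# Adapting to a Changing Environment by Comparisons Alone: The Regret Exponent of Ordinal Dynamic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic multi-armed bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow independent random walks on $[0,1]$ with step $1/n$. For noiseless rewards, their greedy algorithm has regret $\tilde O(k/n)$ per step, and their adaptive algorithm has regret $\tilde O(k^3/n^2)$. The first algorithm only compares recent rewards, whereas the second uses their values. We determine how far the first bound can be improved using comparisons alone.

Let $2\le k\le n^{1-\eta}$ for a fixed $\eta>0$. Suppose that rewards are noiseless, and that the player learns only how each reward compares with the previous $w$ rewards, where $1\le w\le (n/k)^{1/6}$. We prove that the optimal steady-state regret is
$$k^{\beta-1}\,n^{-\beta+o(1)},\qquad\text{where }\ \beta=1+\theta(1-\beta/2).$$
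Here $\theta(r)$ is the survival exponent of a Brownian lamb chased by $r$ Brownian lions, extended to fractional $r$. We show that $1.228<\beta\le 4/3$. If only rewards of different arms can be compared, the exponent is exactly $6/5$. Thus comparing an arm with itself reduces the regret by a polynomial factor.

## 1 Introduction

A bandit algorithm in a changing environment can never stop exploring. Slivkins and Upfal [13] measured the resulting cost when the reward of each arm follows a slow random walk. For noiseless rewards they gave two algorithms. The *greedy* algorithm periodically tries all arms and keeps the best one, and has regret $\tilde O(k/n)$ per step. *Adaptive exploration* leaves an arm alone for a time that grows with its distance from the leader, and has regret $\tilde O(k^3/n^2)$. They also proved a lower bound of $\Omega(k/n^2)$. The conference version [14] obtains $\tilde O(k/n^2)$ when $k$ is not too large, and [5] treats autoregressive rewards.

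The two algorithms use different information. The greedy algorithm asks only which of two recent rewards was larger, while adaptive exploration needs to know by how much. Often only the first kind of feedback is available: a user can say that a service got better or worse, but cannot put a number on it. How much of the improvement from $n^{-1}$ to $n^{-2}$ is possible in this case?

To our knowledge, the best previous bounds for this question are the greedy bound and the lower bound for unrestricted algorithms. Comparison feedback is studied in dueling bandits [16], where the non-stationary results (e.g. [12]) are worst-case bounds in terms of the number of changes or the total variation. It is also studied in sorting and selection on evolving data [1], where an order changes by random swaps and comparisons are limited in rate. In our problem the price of a comparison depends on the unknown gap between the arms.

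We find the exact exponent, and it comes from a classical pursuit problem. A lamb and $r$ lions perform independent Brownian motions on a line, with all lions on one side of the lamb. The lamb survives until time $u$ with probability $u^{-\theta(r)+o(1)}$ [4, 9, 10]. This probability is the $r$-th moment of the chance of escaping one lion, given the lamb's path, so it makes sense for fractional $r$. Mallein and Miłoś [11] studied the almost-sure decay of this conditional chance, and showed that it is faster than the decay of its mean. The bandit problem is governed by one fractional moment, of order between $1/3$ and $0.386$.

### 1.1 Basic Definitions

We use the deterministic homogeneous dynamic bandit of [13]. The reward of arm $i$ at time $t$ is $1-x_i(t)/n$, where $x_i(t)\in\{0,\dots,n\}$ is the *depth* of the arm. At every step each depth changes by an independent uniform *driving sign* $\pm1$, except that a move out of $\{0,\dots,n\}$ is replaced by a *self-loop*. The initial depths are independent and uniform, so the process is stationary.

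An algorithm plays one arm per step. Its *strong regret* at a step is the largest current reward minus the reward received. We write $\overline R_{\mathcal A}(t)$ for its average over the first $t$ steps. In the proofs, *cost* means $n$ times the total strong regret.

**Definition 1.1.** An algorithm is *$w$-ordinal* if its only feedback is whether each reward is larger than, equal to, or smaller than each of the previous $w$ rewards. It is *cross-arm* if it receives these outcomes only for rewards of different arms. It may be randomized, and it knows $k$ and $n$.

Throughout, $\eta>0$ is fixed and
$$2\le k\le n^{1-\eta},\qquad D=n/k,\qquad 1\le w\le D^{1/6},\qquad \lambda=\ln n. \tag{1}$$
The greedy algorithm is cross-arm and $(k-1)$-ordinal, so it belongs to this setting when $k\le n^{1/7}$. Some bound on $w$ is necessary, because ranks within the entire history eventually determine the values.

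A probability is *negligible* if it is $o(n^{-c})$ for every $c$. The complementary event then holds *with overwhelming probability* (w.o.p.). All costs below are polynomially bounded, so we may ignore polynomially many negligible events.

Each $x_i$ is a simple random walk folded by a 1-Lipschitz map, and its transition matrix is symmetric. From any starting state we have the standard bounds
$$|x_i(t+u)-x_i(t)|\le\lambda\sqrt u\quad\text{w.o.p.}, \tag{2}$$
$$\Pr[x_i(t+u)=y\mid x_i(t)]\le C/\sqrt u\qquad(1\le u\le n^2). \tag{3}$$

### 1.2 Main Results and Techniques

Let $B$ and $W$ be independent standard Brownian motions, and define
$$Q(u,h)=\Pr\big[h+B_v>W_v\text{ for all }v\le u\ \big|\ W\big],\qquad \theta(r)=-\lim_{u\to\infty}\frac{\ln E[Q(u,1)^r]}{\ln u}.$$
Let $q$ and $\beta$ be given by
$$\theta(q)+2q=1,\qquad \beta=2-2q. \tag{4}$$
Theorem 2.1 shows that these numbers are well defined and that $(9+\sqrt{33})/12\le\beta\le4/3$.

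In the setting of (1), the best $w$-ordinal algorithm has, for all $t\ge n^4$,
$$E[\overline R_{\mathcal A}(t)]=k^{\beta-1}n^{-\beta+o(1)}.$$
Theorem 3.1 is the lower bound. Theorem 4.1 attains it with a deterministic algorithm and $w=1$. For cross-arm algorithms in the same setting, Theorem 5.1 gives the optimal rate $k^{1/5}n^{-6/5+o(1)}$.

The intuition is as follows. The top two arms are typically at distance about $D$, and they meet after about $D^2$ steps. A comparison gives no warning that they are getting close. If we make $N$ equally spaced checks, we pay about $ND$ for the checks and $(D^2/N)^{3/2}$ for noticing the crossing late. Balancing the two terms gives the exponent $6/5$.

However, a player who repeats an arm sees its increments, and a crossing is more likely just after the leader has fallen. This effect occurs at every time scale, and the contributions of the scales multiply. Given the leader's path, the law $\mu$ of the crossing time is therefore very uneven. An interval $I$ deserves a check when $\mu(I)|I|^{3/2}$ exceeds $D$. Counting such intervals leads to (4).

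Balancing inspections against detection delay is classical [3]. Equations of the form (4) also describe the optimal quantization of a fixed measure [7], and our rule for subdividing time is analogous to the partitions used there. Here the measure is random and is revealed online, and a check can miss a crossing altogether.

### 1.3 Extensions and Further Work

**Side information:** In each time window, the proof of the lower bound reveals the initial depths of all arms, and the entire future of all arms but one. In particular, foreseeing the leader's path in that window does not improve the exponent.

**Further work:** We do not have a closed form for $\beta$, and we do not determine the $n^{o(1)}$ factors. Our results do not cover larger $w$, noisy rewards or heterogeneous arms.

## 2 The Capture Exponent

We use three known results.

* *The FKG inequality* [2]. Two bounded increasing functionals of a Brownian path have nonnegative covariance.
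* *Exit from a wedge* [15]. The exit time of planar Brownian motion from a wedge of angle $\alpha$ has a finite $p$-th moment if and only if $p<\pi/(2\alpha)$.
* *Strong approximation* [8]. A simple random walk $Y$ can be coupled with $B$ so that $\Pr[\sup_{u\le m}|Y_{\lfloor u\rfloor}-B_u|>C\ln m+z]\le Ce^{-cz}$ for $m\ge2$ and $z\ge0$. For $m\le n^2$ the error is thus at most $\lambda^2$ w.o.p.

**Theorem 2.1.** *The limit $\theta(r)$ exists for every $r\ge0$, and*
$$E[Q(u,h)^r]\le C_r\,(h^2/u)^{\theta(r)}\quad\text{for all }u,h>0. \tag{5}$$
*The function $\theta$ is nondecreasing and concave, with $\theta(1)=1/2$. Equation (4) has a unique root, and $1/3\le q\le(15-\sqrt{33})/24$.*

The first part of the proof combines FKG with subadditivity, as in [11]. The last part uses the fractional moment and change of measure method of [6].

**Proof.** Let $f(u)=E[Q(u,1)^r]$ and
$$Q^*(u)=\Pr\big[1+B-W>0\text{ on }[0,u],\ \ 1+B_u-W_u\ge\sqrt u\ \big|\ W\big].$$
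If $W_u\le0$, then FKG for $B$ gives $Q^*(u)\ge Q(u,1)\Pr[B_1\ge1]$. Both $Q(u,1)$ and $1\{W_u\le0\}$ are decreasing in $W$. So FKG for $W$ gives
$$E[Q^*(u)^r]\ge c_rf(u). \tag{6}$$
By the Markov property at time $u$ and scaling,
$$f(uv)\ge f(u+uv)\ge c_rf(u)f(v).$$
Thus $c_rf$ is positive, monotone and supermultiplicative. By Fekete's lemma the limit exists, and $c_rf(u)\le u^{-\theta(r)}$ for $u>1$. The same bound is trivial for $u\le1$, and scaling gives (5).

Monotonicity of $\theta$ is clear, and concavity follows from Hölder's inequality. The reflection principle gives $\theta(1)=1/2$. For $r=2$, $f(u)$ is the probability that two Brownian motions with correlation $1/2$ both stay positive. This is survival in a wedge of angle $2\pi/3$, so $\theta(2)=3/4$. By concavity, $\theta(r)\le(1+r)/4$ for $r\le1$. Hence $\theta(r)+2r\le1$ at $r=1/3$.

For the other direction, let $\tilde P$ be the law under which $W$ has the added drift $\phi(v)=\sqrt2(\sqrt{1+v}-1)$ on $[0,u]$. Then $\tilde E[Q(u,1)]=\Pr[\zeta>u]$, where $\zeta$ is the first time that a Brownian motion $U$, started at $1+1/\sqrt2$, hits the curve $\sqrt{1+v}$. Apply optional stopping to $U_v^2-(1+v)$, and then FKG. For $u\ge1$ this gives
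$$2\ \ge\ 3(1+u)\Pr\big[\zeta>u,\ U_u\ge2\sqrt{1+u}\big]\ \ge\ c\,u\Pr[\zeta>u].$$
We have $\int_0^u\phi'^2=\frac12\ln(1+u)$. For $0<r<1$, Hölder's inequality and the Cameron–Martin formula give
$$f(u)\le\big(\tilde E[Q(u,1)]\big)^r\Big(\tilde E\big[(dP/d\tilde P)^{1/(1-r)}\big]\Big)^{1-r}\le (C/u)^r\,(1+u)^{r/(4(1-r))}.$$
Therefore $\theta(r)+2r\ge3r-r/(4(1-r))$, which equals $1$ at $r=(15-\sqrt{33})/24$. Since $\theta(r)+2r$ is continuous and strictly increasing for $r>0$, the theorem follows. □

We will also need a version of (5) for independent simple random walks $Y,Y'$. Couple each of them with its own Brownian motion. For fixed $r\in(0,1]$, and for $h\ge\lambda^2$ and $1\le m\le n^2$, applying (5) with $4h$ in place of $h$ gives
$$E\Big[\Pr\big[Y_v\ge Y'_v-h\text{ for all }v\le m\ \big|\ Y'\big]^r\Big]\le C_r'\,(h^2/m)^{\theta(r)}. \tag{7}$$

## 3 Ordinal Feedback: the Lower Bound

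**Theorem 3.1.** *Consider the setting of (1). For every $\epsilon>0$ and all sufficiently large $n$, every $w$-ordinal algorithm $\mathcal A$ satisfies*
$$E[\overline R_{\mathcal A}(t)]\ge k^{\beta-1}n^{-\beta-\epsilon}\quad\text{for any }t\ge n^2.$$

We model the gap between the top two arms by $G(u)=g+B_u-W_u$, where $W$ is the motion of the leader. Given integers $\tau$ and $T$, let $\mathcal T$ be the set of multiples of $2\tau$ in $[T/2,\,T-2\tau]$. For $t\in\mathcal T$ define
$$F=\{G\ge\sqrt T\text{ on }[0,T]\},\qquad E_t=\{G\ge\sqrt\tau\text{ on }[0,t],\ \ G\le-\sqrt\tau\text{ on }[t+\tau,t+2\tau]\}.$$
On $F$ every check is expensive. On $E_t$ it is expensive not to check soon after $t$. The key lemma counts the times at which the player faces both risks.

**Lemma 3.2.** *For every $\epsilon>0$ there are $K,c>0$ such that, for every large $T$, some integer $\tau\in[\sqrt T/9,\,T/8]$ has the following property. Let $g\in[K\sqrt T,2K\sqrt T]$, and call $t\in\mathcal T$* heavy *if*
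$$\Pr[F\mid W]\ge c\qquad\text{and}\qquad\Pr[E_t\mid W]\ge c\sqrt T\,\tau^{-3/2}.$$
*Then the number $\nu$ of heavy times satisfies $E[\nu]\ge cT^{q-\epsilon}$.*

The events $E_t$ are disjoint. Hence for every $W$,
$$\nu\le\min\big(T/\tau,\ \tau^{3/2}/(c\sqrt T)\big)\le N \tag{8}$$
for a deterministic integer $N=O(T^{2/5})$.

**Proof of Theorem 3.1:** Let $T=\lfloor D^2/\lambda^4\rfloor$. Consider any window of $T$ steps, and shift time so that it is $(0,T]$. Call the state at time $0$ *good* if there are arms $a,b$ such that
$$x_a(0)\in[D/8,D/4],\qquad g:=x_b(0)-x_a(0)\in[K\sqrt T,2K\sqrt T],$$
and all other arms have depth at least $D/2$. By stationarity, this has probability $\Omega(k^2\cdot\frac Dn\cdot\frac{\sqrt T}n)=\Omega(\lambda^{-2})$.

Condition on the algorithm's coins and on a history that ends in a good state. By (2), w.o.p. no arm moves by more than $D/\lambda$ in the window. Then $a$ and $b$ avoid the endpoints, and stay ahead of all other arms by at least $D/8$.

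*Separating what is seen from what is hidden.* Call the transition $u\to u+1$ *exposed* if $u<w$, or if $b$ was played in $(u-w,u]$. Take two independent sequences of uniform signs, $\xi$ and $\xi'$. Drive $b$ by $\xi'_u$ on exposed transitions and by $\xi_u$ on the others. Exposure is decided before the transition, so this does not change the law of the process. While $b$ avoids the endpoints, every comparison between two rewards of $b$ is determined by the history and $\xi'$.

Define the *null execution* of the algorithm by answering comparisons as follows:

* $b$ loses to $a$ and beats every other arm;
* comparisons of $b$ with itself are computed from the history and $\xi'$;
* comparisons that do not involve $b$ are answered truthfully.

Let $\Pi\subset(0,T]$ be the set of times at which this execution plays $b$. It does not depend on $\xi$.

Couple the driving walk of $a$ with $W$, and independently couple the partial sums of $\xi$ with $B$. Let $\mathcal G$ be generated by $\xi'$, $W$ and the paths of all arms other than $b$. Then $\Pi$ and the heavy times are $\mathcal G$-measurable, and $B$ is independent of $\mathcal G$.

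Up to the $(N+1)$-st play of $b$, at most $(N+1)w\le T^{29/60+o(1)}$ transitions are exposed. By Azuma's inequality, w.o.p. the partial sums of $\xi'-\xi$ over these transitions are $o(T^{1/4})$. So, up to that play,
$$x_b(u)-x_a(u)=G(u)+o(\sqrt\tau).$$
Also $w=o(\sqrt\tau)$. Hence a play of $b$ at a time when $G\ge\sqrt\tau$ loses to every play of $a$ within $w$ steps. By induction, the real and null executions agree as long as $b$ has been played at most $N$ times, and only at times when $G\ge\sqrt\tau$.

*Counting the cost.* Condition on $\mathcal G$, and suppose $\nu\ge1$. There are two cases.

If $|\Pi|\ge\nu/2$, then on $F$ the real execution makes the first $\lceil\nu/2\rceil\le N$ plays of $\Pi$. Each costs at least $\sqrt T/2$. The expected cost is $\Omega(\nu\sqrt T)$.

Otherwise $|\Pi|<N$ by (8), and at least $\nu/2$ heavy times $t$ satisfy $\Pi\cap(t,t+2\tau]=\emptyset$. For such a $t$, on $E_t$ the two executions agree through time $t+2\tau$. The algorithm then misses $b$ for $\tau$ steps in which $b$ leads by at least $\sqrt\tau/2$. Summing over these disjoint events, the expected cost is again $\Omega(\nu\sqrt T)$.

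The ignored events change the overall expectation negligibly. By Lemma 3.2, every window has expected cost $\Omega(\lambda^{-2}T^{1/2+q-\epsilon})$. Divide by $nT$ and use
$$D^{2q-1}/n=k^{\beta-1}n^{-\beta}. \tag{9}$$
Since $\epsilon$ is arbitrary, the theorem follows. □

**Proof of Lemma 3.2:** Assume $\epsilon<1/2$, and write $\theta=\theta(q)\le1/2$. We construct a favorable event on one scale and repeat it on many scales.

*One scale.* Let $\mathcal E$ be the event in the definition of $Q^*(\rho)$, with the further requirement that $|B|,|W|\le A$ on $[0,\rho]$. Let $X=\Pr[\mathcal E\mid W]$. By (6), we can fix a large $\rho$, and then a large $A$, so that $E[X^q]\ge\rho^{-\theta-\epsilon/2}$.

Values $X<\rho^{-3}$ contribute at most $\rho^{-1}$ to this expectation. The other values form $O(\ln\rho)$ dyadic classes. So there is $p\in(0,1]$ such that
$$\Pr[X\ge p]\ge\rho^{-\theta-\epsilon}p^{-q}. \tag{10}$$
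From now on, constants may depend on $\rho$, $A$ and $p$.

*Many scales.* Let $j$ be the largest integer with $(\rho^2/p)^j\le T$, and let $\tau=\lfloor T/(8\rho^j)\rfloor$. For large $T$ we have $\tau=o(T)$ and
$$\rho^j\le\sqrt T,\qquad\tau\rho^j\ge T/9,\qquad p^j\ge T/(81\tau^2). \tag{11}$$

Fix $t\in\mathcal T$. Going *backward* from $t$, lay down consecutive blocks of lengths $\tau\rho^{i+1}$, for $i=0,\dots,j-1$. They cover an interval $[t_0,t]$ with $t_0\ge T/4$. In block $i$, reverse time, and rescale time by $\tau\rho^i$ and space by $\sqrt{\tau\rho^i}$. The increments of $(B,W)$ in the blocks become independent copies of $(B,W)$ on $[0,\rho]$.

Let $H_t$ be the event that

* $X\ge p$ in every block;
* $|W|\le\sqrt T/10$ on $[0,t_0]$;
* $W$ oscillates by at most $\sqrt\tau$ on $[t,t+2\tau]$, and by at most $\sqrt T$ on $[t+2\tau,T]$.

This event depends only on $W$, and has probability $\Omega(\Pr[X\ge p]^j)$. It implies $|W|\le C\sqrt T$ on $[0,T]$. Taking $K=C+2$, we get $\Pr[F\mid W]=\Omega(1)$ on $H_t$.

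Fix $W\in H_t$. We bound $\Pr[E_t\mid W]$ by imposing three conditions on $B$.

First, require $\mathcal E$ in every block. This has probability at least $p^j$. Fix the increments of $B$ on $[t_0,t]$ accordingly. If $G(t)\in[2\sqrt\tau,3\sqrt\tau]$, then induction over the blocks shows that $G\ge\sqrt\tau$ on $[t_0,t]$ and
$$\sqrt\tau+\sqrt T/3\le G(t_0)\le O(\sqrt T).$$

Second, require that $G(t)\in[2\sqrt\tau,3\sqrt\tau]$, and that $g+B$ stays above the level $\sqrt\tau+\sqrt T/10$ on $[0,t_0]$. This asks $g+B_{t_0}$ to land in a given interval of length $\sqrt\tau$. Both this interval and the starting point $g$ lie at distance $\Theta(\sqrt T)$ above the level. By the reflection principle, the probability is $\Omega(\sqrt{\tau/T})$.

Third, require $B_u-B_t\le-5\sqrt\tau$ on $[t+\tau,t+2\tau]$. This has constant probability.

Together these conditions imply $E_t$. By (11),
$$\Pr[E_t\mid W]=\Omega\big(p^j\sqrt{\tau/T}\big)=\Omega\big(\sqrt T\,\tau^{-3/2}\big).$$
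So $t$ is heavy on $H_t$. Finally, $|\mathcal T|=\Omega(\rho^j)$. Using (10) and $1-\theta=2q$,
$$E[\nu]=\Omega\big((\rho^{1-\theta-\epsilon}p^{-q})^j\big)=\Omega\big((\rho^2/p)^{qj}\rho^{-\epsilon j}\big)=\Omega(T^{q-\epsilon}).\qquad\square$$

## 4 Ordinal Feedback: Adaptive Checks

**Theorem 4.1.** *Consider the setting of (1). For every $\epsilon>0$ and all sufficiently large $n$, there is a deterministic $1$-ordinal algorithm $\mathcal A$ such that*
$$E[\overline R_{\mathcal A}(t)]\le k^{\beta-1}n^{-\beta+\epsilon}\quad\text{for any }t\ge n^4.$$

Fix $\delta\in(0,\eta/100]$, and let $L$ be the power of two in $[n^\delta,2n^\delta)$. We write $X\lesssim Y$ if $X\le L^CY$ for all large $n$, where $C$ is an absolute constant. This notation absorbs factors $\lambda^{O(1/\delta)}$.

In this section $T$ is the largest power of $L$ not exceeding $D^2$, and $\sigma$ is the smallest power of $L$ that is at least $L^2D^{2/3}$. Time is divided into *phases* of $T$ steps, and phases into *slots* of $\sigma$ steps.

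A *knockout* on a list of arms starts with the first arm as the holder. For each further arm, it plays the holder and then that arm, which becomes the holder if the reward rose. The holder's depth grows by at most $1$ per step. Just after an arm is tested, the holder is at most $1$ deeper than that arm. Therefore, $v$ steps after the start of a completed knockout,
$$\text{the winner is at most }2v+1\text{ deeper than any arm on the list.} \tag{12}$$

We first reduce the number of arms. The following lemma is proved in Appendix A.

**Lemma 4.2.** *Using knockouts in the first $L^4$ steps of each phase, one can choose a* shortlist *$S$ of at most $L$ arms for that phase. In any phase starting after time $2n^2$, w.o.p. the following holds from the choice of $S$ to the end of the phase: $S$ contains a best arm, and all arms of $S$ have depth $\lesssim D$. Averaged over the phases between time $2n^2$ and any $t\ge n^4$, these knockouts have expected cost $\lesssim D$ per phase.*

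A *check* is a knockout on $S$ that starts with the current *leader*, $2L$ steps before the end of a slot. Its winner is played for the rest of the slot and becomes the leader. The check raises an *alarm* if the leader changes. By (12), at the end of the slot the leader is at most $5L$ deeper than any arm of $S$.

**Algorithm 4.3 (adaptive checks).** *In the first slot of a phase, choose $S$, play any of its arms as the leader, and end the slot with a check. Fill the rest of the phase with* runs.

*A run has a horizon $s\in\{\sigma,L\sigma,\dots,T\}$. It plays the leader, except for the checks specified below. It stops after $s$ steps, or at the end of a slot with an alarm, or at the end of the phase.*

*The first run of a phase, and every run following an alarm, has horizon $\sigma$. Every other run has $L$ times the horizon of its predecessor.*

We now specify the checks of a run on $(0,s]$ with leader $a$. Call the last $2L+1$ increments of each slot *reserved*. Let $Z(u)$ be the sum of the unreserved increments of $x_a$ up to time $u$. These increments lie in $\{-1,0,1\}$ and occur between consecutive plays of $a$. So the algorithm knows $Z$ while the run lasts.

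Form a tree of *cells*. The root is $(0,s]$, and each cell longer than $\sigma$ has $L$ equal consecutive children. Let $J$ be a child with left endpoint $t$ and with $i$ earlier siblings. We call $i$ its *index*, and $[t-i|J|,\,t]$ its *approach*. Put $p(J)=1$ if $i=0$, and otherwise
$$p(J)=\min\Big\{1,\ \frac{\lambda^2}{\sqrt i}\Pr\Big[Y_v\ge Z(t-v)-Z(t)-\lambda^4\sqrt{|J|}\ \text{ for all }v\le i|J|/2\Big]\Big\}. \tag{13}$$
The probability is over an auxiliary simple random walk $Y$ only.

The *weight* $\omega(J)$ is the product of $p$ over $J$ and its non-root ancestors. The root has weight $1$. Starting from the root, *split* a cell $J$ into its children if
$$|J|>\sigma\quad\text{and}\quad\omega(J)\,|J|^{3/2}>D. \tag{14}$$
The run makes a check in the last slot of each resulting leaf. The weight of a cell is known when the cell begins, so this rule can be followed online. For the analysis, we define $Z$ and the tree on all of $(0,s]$ from the path of $a$, even if the run stops early.

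**Lemma 4.4.** *Condition on any history at the start of a run with leader $a$ and horizon $s$. Then:*

*(a) the expected number of leaves is $\lesssim(s^{3/2}/D)^q$;*

*(b) for each $b\in S$, the expected sum of $(x_a-x_b)^+$ over the run is $\lesssim D\,(s^{3/2}/D)^q$.*

**Proof of Theorem 4.1:** Consider a phase that starts after time $2n^2$. We first count its runs of horizon $s$.

Cut the sequence of runs at the alarms, and call the pieces *chains*. A chain contains at most one run of horizon $s$. If it contains one, its length is at least $s/L$.

Suppose a chain with leader $a$ ends in an alarm. Then some $b\in S\setminus\{a\}$ has $x_b-x_a\ge-5L$ at the start of the chain, and $x_b-x_a\le0$ during its last check. So $|x_b-x_a|\le5L$ at some time in the chain.

Divide the phase into intervals of length $s/L$. Each meets at most three chains of length at least $s/L$. Suppose an interval contains such a near-tie. By (2) and Lemma 4.2, at its left endpoint two arms have depth $\lesssim D$ and are at distance $\lesssim\sqrt s$. By stationarity, this has probability
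$$\lesssim k^2\cdot\frac Dn\cdot\frac{\sqrt s}n=\frac{\sqrt s}D.$$
So the expected number of runs of horizon $s$ is $\lesssim1+(T/s)(\sqrt s/D)\lesssim D/\sqrt s$.

Each check costs $\lesssim D$. A play of the leader costs at most $\sum_{b\in S}(x_a-x_b)^+$. Apart from the choice of $S$, the first slot costs $\lesssim\sigma D\lesssim D^{5/3}$. By Lemmas 4.2 and 4.4, the average expected cost per phase is
$$\lesssim D^{5/3}+\sum_s\frac D{\sqrt s}\cdot D\Big(\frac{s^{3/2}}D\Big)^q=D^{5/3}+D^{2-q}\sum_ss^{(3q-1)/2}\lesssim D^{1+2q}. \tag{15}$$
The last step uses $s\le D^2$, and $q\ge1/3$ from Theorem 2.1.

Divide by $nT\ge nD^2/L$ and apply (9). The initial $O(n^2)$ steps add $O(n^{-2})$ to the average regret. Taking $\delta$ small enough proves the theorem. □

In the rest of this section we prove Lemma 4.4. The next claim says that reserved increments and reflections have little effect. Its proof is in Appendix A.

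**Claim 4.5.** *From any state at the start of a run, each of the following holds w.o.p.*

*(a) Let $\sigma\le v\le T$. On every subinterval of $[0,s]$ of length at most $Lv$, the changes in $x_a$ and $Z$ differ by at most $\sqrt v$.*

*(b) Let $b\ne a$, and let $\ell\in[\lambda,n/4]$ be an integer. From any given time until $x_b-x_a$ first drops below $-\ell$, arm $b$ makes at most $\lambda^2\ell$ self-loops at depth $0$.*

Write $\bar i=\max(i,1)$.

**Claim 4.6.** *Fix $r\in(0,1]$. If the path from the root to a cell $J$ has indices $i_1,\dots,i_j$, then*
$$E[\omega(J)^r]\lesssim\prod_{m=1}^j\bar i_m^{\,-r/2-\theta(r)}.$$

**Proof.** Let $J_0,J_1,\dots,J_j=J$ be the path. Note that $j=O(1/\delta)$. The approaches of $J_1,\dots,J_j$ are consecutive and have no transition in common.

Define $\hat p_m$ by (13) for $J_m$, with two changes: replace $Z$ by the driving walk of $a$, and replace $\lambda^4$ by $2\lambda^4$. Then $\hat p_m$ depends only on the driving signs in the $m$-th approach. By (7),
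$$E[\hat p_m^{\,r}]\le\lambda^{O(1)}\,\bar i_m^{\,-r/2-\theta(r)}. \tag{16}$$

Let $\Gamma_m$ be the event that $a$ makes a self-loop in the $m$-th approach, and let $\Gamma_0$ be the sure event. Outside $\Gamma_m$, Claim 4.5(a) gives $p(J_m)\le\hat p_m$. In all cases $p(J_m)\le\lambda^2\bar i_m^{\,-1/2}$. Considering the last $l$ for which $\Gamma_l$ occurs, w.o.p.
$$\omega(J)^r\le\sum_{l=0}^j1_{\Gamma_l}\prod_{m\le l}\big(\lambda^2\bar i_m^{\,-1/2}\big)^r\prod_{m>l}\hat p_m^{\,r}. \tag{17}$$

Fix $l\ge1$, and let $J_{l-1}$ begin at time $h|J_{l-1}|$. The base-$L$ digits of $h$ are $i_1,\dots,i_{l-1}$, so $\max(h,1)\ge\prod_{m<l}\bar i_m$. By (2), the event $\Gamma_l$ requires $a$ to be within $\lambda\sqrt{|J_{l-1}|}$ of an endpoint when $J_{l-1}$ begins. Using (3) and $\theta(r)\le1/2$,
$$\Pr[\Gamma_l]\le C\lambda\prod_{m<l}\bar i_m^{\,-1/2}\le C\lambda L\prod_{m\le l}\bar i_m^{\,-\theta(r)}.$$
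The variables $\hat p_m$ with $m>l$ are independent of each other and of $\Gamma_l$. Take expectations in (17) and use (16). □

**Proof of Lemma 4.4(a):** By (4), $q/2+\theta(q)=1-3q/2$. Sum Claim 4.6, with $r=q$, over the cells of length $sL^{-j}$:
$$\sum_JE[\omega(J)^q]\lesssim\Big(\sum_{i<L}\bar i^{\,3q/2-1}\Big)^j\lesssim L^{3qj/2}.$$
By (14) and Markov's inequality, the expected number of split cells of this length is
$$\lesssim L^{3qj/2}\big((sL^{-j})^{3/2}/D\big)^q=(s^{3/2}/D)^q.$$
There are $O(1/\delta)$ lengths, each split adds fewer than $L$ leaves, and $s^{3/2}\ge D$. This proves (a). □

**Proof of Lemma 4.4(b):** Let $b\ne a$ and $\Delta=x_b-x_a$. For a non-root cell $I$, put $\ell=\lceil3\lambda\sqrt{|I|}\,\rceil$. Let $V_I$ be the event that

* $\Delta\ge-\ell$ throughout the approach of $I$;
* $\Delta\le\ell$ at the left endpoint of $I$;
* $b$ makes at most $\lambda^2\ell$ self-loops at depth $0$ during the approach.

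Suppose that the run reaches a leaf $J$, and that $\Delta<0$ at some time in $J$. Let $I$ be a non-root cell on the path from the root to $J$, including $J$ itself. We check that $V_I$ holds, up to negligible events.

The parent of $I$ was split. Hence every multiple of $|I|$ in the approach of $I$ is the end of a slot with a check won by $a$. At these times $\Delta\ge-5L$, and (2) gives the first condition. The second follows from (2), because $\Delta$ is negative somewhere in $I$. The third is Claim 4.5(b).

Also, $\Delta\ge-5L$ when $J$ begins. So the leaf $J$ contributes at most
$$3\lambda|J|^{3/2}\prod_I1_{V_I} \tag{18}$$
to the sum of $(x_a-x_b)^+$.

Now condition on a path of $a$ that satisfies Claim 4.5(a). This fixes the tree and its weights, and does not affect the law of $b$. We show that $\Pr[V_I]\le p(I)$, whatever the depth of $b$ at the start of the approach.

Let $I$ have index $i\ge1$ and left endpoint $t$. By (3), at the midpoint of the approach each depth has probability $O(1/\sqrt{i|I|})$. Reverse the second half of the approach, using the symmetry of the transition matrix. This gives
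$$\Pr[V_I]\le\frac C{\sqrt{i|I|}}\sum_{z:\,|z-x_a(t)|\le\ell}\pi_z.$$
Here $\pi_z$ is the probability that a walk $y$ on $\{0,\dots,n\}$, started at $z$, satisfies $y(v)\ge x_a(t-v)-\ell$ for all $v\le i|I|/2$, and makes at most $\lambda^2\ell$ self-loops at $0$ in that time.

Let $Y$ be the driving walk of $y$. On this event $y(v)\le z+Y_v+\lambda^2\ell$. Therefore
$$Y_v\ge x_a(t-v)-x_a(t)-(\lambda^2+2)\ell\ge Z(t-v)-Z(t)-\lambda^4\sqrt{|I|}.$$
Since $C(2\ell+1)\le\lambda^2\sqrt{|I|}$, comparison with (13) gives $\Pr[V_I]\le p(I)$.

The approaches along a path are consecutive. By the Markov property of $b$,
$$\Pr\Big[\bigcap_IV_I\ \Big|\ x_a\Big]\le\omega(J). \tag{19}$$
Every leaf has either $\omega(J)|J|^{3/2}\le D$ or $|J|^{3/2}=\sigma^{3/2}\lesssim D$. So (18) has conditional expectation $\lesssim D$ for each leaf. Part (a) completes the proof. □

## 5 Cross-Arm Feedback

A cross-arm algorithm cannot read the increments of the leader by repeating it. Conditional probabilities are then replaced by their means, and $q$ becomes $2/5$.

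**Theorem 5.1.** *Consider the setting of (1), fix $\epsilon>0$, and let $n$ be sufficiently large and $t\ge n^4$. Every cross-arm $w$-ordinal algorithm has $E[\overline R_{\mathcal A}(t)]\ge k^{1/5}n^{-6/5-\epsilon}$. Some deterministic cross-arm $1$-ordinal algorithm has $E[\overline R_{\mathcal A}(t)]\le k^{1/5}n^{-6/5+\epsilon}$.*

**Proof.** For the lower bound, follow the proof of Theorem 3.1 with $K=2$ and $\tau=\lfloor T^{3/5}\rfloor$. No transitions need to be exposed. The null execution answers every comparison involving $a$ or $b$ according to the order at time $0$. Thus $\Pi$ is independent of both $B$ and $W$, and we omit $W$ and the future of $a$ from $\mathcal G$.

The process $G$ is a Brownian motion with variance $2$ per unit time, so $\Pr[F]=\Omega(1)$. By the reflection principle, with probability $\Omega(\tau/T)$ it stays above $\sqrt\tau$ on $[0,t]$ and ends in $[2\sqrt\tau,3\sqrt\tau]$. Hence, for every $t\in\mathcal T$,
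$$\Pr[E_t]=\Omega(\tau/T)=\Omega(\sqrt T\,\tau^{-3/2}).$$
The same two cases now apply with $\nu=N=|\mathcal T|=\Theta(T^{2/5})$. Each window has expected cost $\Omega(\lambda^{-2}T^{1/2+2/5})$, which gives the lower bound.

For the upper bound, use Algorithm 4.3, but replace $\omega(J)$ in (14) by the deterministic weight $\omega_0(J)=\prod_m1/\bar i_m$. The algorithm then uses feedback only in knockouts, so it is cross-arm. Since $\sum_{i<L}\bar i^{\,-2/5}=O(L^{3/5})$, the proof of Lemma 4.4(a) holds with $2/5$ in place of $q$.

The bounds (18) and (19) remain valid. By Claim 4.6 with $r=1$, we have $E[\omega(J)]\lesssim\omega_0(J)$. So each leaf again contributes $\lesssim D$ in expectation, and Lemma 4.4(b) also holds with $2/5$ in place of $q$. Since $2/5\ge1/3$, the calculation (15) gives the upper bound. □

## A Proofs from Section 4 (adaptive checks)

**Proof of Lemma 4.2:** Let $H=\lfloor\log_Lk\rfloor$. Divide the arms as evenly as possible among the leaves of a complete $L$-ary tree of height $H$. A node at level $i$, with the root at level $0$, has between $k/(2L^i)$ and $2k/L^i$ arms below it. Put $D_i=L^iD$.

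Each node keeps a list of at most $L$ of its arms, and $S$ is the list of the root. A leaf lists all its arms. The other lists start as arbitrary sets of $L$ arms of their nodes.

To *refresh* an internal node, pool the lists of its children and run $L$ knockouts, removing the winner from the pool each time. The winners form the new list. This takes at most $2L^3$ steps. Refresh each internal node of level $i$ once every $L^{2i}$ phases, using different phases for the $L^i$ nodes of that level. Each phase then spends at most $2HL^3\le L^4$ steps on refreshes.

By stationarity and Chernoff bounds, at any given time a node of level $i$ w.o.p. has at least one arm of depth at most $\lambda^2D_i$. It also has fewer than $L$ arms of depth at most $3\lambda^2D_i$. We show by induction from the leaves that w.o.p.:

1. its list contains all its arms of depth at most $\lambda^2D_i$;
2. every arm on its list has depth at most $2L\lambda^2D_i$.

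Both statements hold at a leaf, since $LD_H\ge n$. For an internal node, the last completed refresh began at most $2D_i^2$ steps ago. By (2), its arms have since moved by at most $2\lambda D_i$.

Consider an arm of the node whose current depth is at most $\lambda^2D_i$. When the refresh began, its depth was at most $2\lambda^2D_i\le\lambda^2D_{i+1}$, so it was in the pool. By (12), every arm selected before it had depth at most $2\lambda^2D_i+O(L^3)\le3\lambda^2D_i$ at that time. There are fewer than $L$ such arms, so it was selected. This proves statement 1.

Each of the $L$ children contributed an arm of depth at most $\lambda^2D_{i+1}$ to the pool. So every winner had depth at most $\lambda^2D_{i+1}+O(L^3)$, which gives statement 2.

The induction looks back at most $\sum_{i<H}2D_i^2\le n^2$ steps. At the root it gives the stated properties of $S$.

By statement 2 for the children, a refresh at level $i$ costs $\lesssim D_i$. There are $L^i$ such refreshes in every $L^{2i}$ phases. So each level costs $\lesssim D$ per phase on average, and there are $O(1/\delta)$ levels. □

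**Proof of Claim 4.5:** For part (a), consider the sum of the reserved increments in one slot. It has absolute value at most $3L$. An increment has nonzero conditional mean only when the walk is at an endpoint. So by (3), given the past at the start of the slot, the sum has mean $O(L/\sqrt\sigma)$ in absolute value.

An interval of length at most $Lv$ meets $m=O(Lv/\sigma)$ slots. By Azuma's inequality, w.o.p. the sum of its reserved increments has absolute value
$$O\big(L+\lambda L\sqrt m+Lm/\sqrt\sigma\big)=O\big(L+\lambda L^{3/2}\sqrt{v/\sigma}+L^2v/\sigma^{3/2}\big).$$
This is $o(\sqrt v)$, because $L^2D^{2/3}\le\sigma\le v\le D^2$ and $D\ge L^{50}$.

For part (b), a *trip* starts when $b$ is at depth $0$ and ends when it next reaches depth $2\ell$. During a trip, $x_b$ minus the number of self-loops is a martingale. So a trip contains $2\ell$ self-loops in expectation.

With probability bounded below by an absolute constant, in the first $\ell^2$ steps of a trip $b$ stays at depth at most $\ell$ while $a$ visits a depth greater than $2\ell$. In that case $x_b-x_a$ drops below $-\ell$. Hence, from any state, the expected number of self-loops before this happens is at most $C\ell$.

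By Markov's inequality and the strong Markov property, the probability of at least $m\lceil2C\ell\rceil$ such self-loops is at most $2^{-m}$. Taking $m=\lfloor\lambda^2/(2C+1)\rfloor$ completes the proof. □
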